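# Learning a direction with higher order kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen, Nie and Warmuth (2013) learn unit vectors online under the gain $(u^\top x+c)^2$, in polynomial time and with dimension-free regret $O(\sqrt T)$. They ask whether their method extends to polynomial kernels of higher order. We study this question for a single direction.

For every gain $g(u^\top x)$ with a continuous nonnegative fourth derivative, we give a polynomial-time learner with dimension-free regret $T(\log\log T)^{O(1)}/\log^2T$. When $g'''(0)\neq0$, we show that no polynomial-time learner achieves an exponent larger than 2, assuming the conjectured nearly exponential hardness of tensor PCA. Both bounds hold for the cubic kernel, for all higher order polynomial kernels with $c\ge1$, and for the Gaussian kernel. The learner rests on an unconditional algorithm that maximizes a cubic form on the sphere, to within $\varepsilon$ times its nuclear norm, in time $\mathrm{poly}(n)\exp(\tilde O(\varepsilon^{-1/2}))$.

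## 1. Introduction

Call a unit vector in $\mathbb R^n$ a *direction*, and fix a function $g$ on $[-1,1]$. In trial $t$ the learner draws a direction $u_t$, nature reveals a direction $x_t$, and the learner gains $g(u_t^\top x_t)$. The *regret* is the worst case, over sequences $x_1,\dots,x_T$, of

$$\max_{\text{unit }u}\sum_{t=1}^Tg(u^\top x_t)-\mathbb E\sum_{t=1}^Tg(u_t^\top x_t).$$

A learner is *efficient* if its total running time is polynomial in $n$ and $T$.

For $g(z)=(z+c)^2$, Koolen et al. (2013) obtain regret $O(\sqrt T)$ efficiently. Their learner keeps the first two moments of a distribution on directions, updates them by Gradient Descent, and projects back onto the set of valid moments. They close by asking about polynomial kernels of higher order. With unlimited time the same analysis gives regret $O(\sqrt T)$ for every bounded kernel, so the question is one of computation.

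We prove two bounds for $g\in C^4[-1,1]$.

- If $g''''\ge0$, an efficient learner has regret $T(\log\log T)^{O(1)}/\log^2T$ in every dimension (Theorem 3.3).
- If $g'''(0)\ne0$ and tensor PCA is as hard as conjectured, no efficient learner has regret $T/\log^\beta T$ in every dimension, for any $\beta>2$. For $\beta>4$, the randomized Exponential Time Hypothesis (ETH) suffices (Theorem 3.4).

Both conditions on $g$ hold for the polynomial kernel $(z+c)^d$ with $c>0$ and $d\ge3$, provided that $d=3$, or $d$ is even, or $c\ge1$. They also hold for the Gaussian kernel, which on directions is a multiple of $e^{\kappa z}$ with $\kappa>0$. For all these kernels, under the tensor PCA hypothesis, the best dimension-free regret of an efficient learner is

$$T/(\log T)^{2\pm o(1)}.$$

The exponent arises as follows. With $e^{O(b)}$ random attempts one can guess the best direction up to Gaussian noise of variance $1/b$. Expanding $g$ to third order around this guess leaves an error of order $b^{-2}$, and an efficient learner can afford $b\approx\log T$. The difficulty is that the expansion is cubic, and maximizing a cubic on the sphere is NP-hard. Our main work is to solve the cubic problem to the same accuracy $b^{-2}$, in nearly the same time, and in a form that can be used online.

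### Related work

The spectral norm of a 3-tensor has no fully polynomial approximation scheme unless P = NP (Nesterov, 2003; Hillar and Lim, 2013). Tang et al. (2026) give conditional lower bounds for its multiplicative approximation. These results suggest that efficient $\sqrt T$ regret is out of reach, but they do not identify the rate that replaces it.

Schemes with additive error $\delta$ times the Frobenius norm go back to Fernandez de la Vega et al. (2005), whose running time is exponential in $1/\delta^2$. See also Barak et al. (2014) and Bakshi et al. (2024). In our online algorithm that dependence would give regret about $T/\sqrt{\log T}$. For cubics we reduce the exponent to $\tilde O(1/\delta)$, and we also certify the error in a way that gains a second square. The perturbed-leader reduction of Suggala and Netrapalli (2020) does not give our bound, since it needs an oracle whose error on the *cumulative* gain is small.

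We borrow several tools. Gradient Descent with an oracle that may leave the feasible set is due to Kakade et al. (2009); see also Garber (2017). Lemma 3.2 is the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). Brandão and Harrow (2015) use matrix concentration to build nets for tensor norms. Lemma 4.1 is a variant of the usual ellipsoid update.

### Outline

Section 2 gives the offline result. Section 3 derives the online algorithm and states the lower bound, which is proved in Appendix A. The central step, a procedure that localizes the maximizer of a cubic, is in Section 4. Section 5 discusses what remains open.

## 2. The offline problem

For a 3-tensor $A$, contraction with one, two or three vectors gives the matrix $A(v)$, the vector $A(v,v')$ and the number $A(v,v',v'')$. Put $A[v]=A(v,v,v)$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for its dual, the nuclear norm. For symmetric $A$ we have $\|A\|=\max_{\|v\|=1}A[v]$ (Banach, 1938). The matrix $S=\sum_iA(e_i)^2$ then satisfies

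$$v^\top Sv=\|A(v)\|_F^2,\qquad \operatorname{tr}S=\|A\|_F^2.\tag{2.1}$$

Eigendecompositions, trust region problems and semidefinite programs are treated as polynomial-time primitives. Throughout, $\varepsilon$ is below a small absolute constant, and $\mathcal T(\varepsilon)$ stands for a bound of the form $\exp\big(\varepsilon^{-1/2}\log^{O(1)}(1/\varepsilon)\big)$.

Let $\phi(u)=(u,u^{\otimes2},u^{\otimes3})$. A triple $Z=(z,H,A)$ of symmetric tensors of orders 1, 2, 3 defines the polynomial $Z(u)=\langle Z,\phi(u)\rangle$. Call a triple $R$ *negligible* if each of its parts has spectral norm at most $C\varepsilon$ and $\|R\|_F\le C\sqrt\varepsilon$, where $C$ is a large absolute constant. Negligible triples form a convex set.

**Theorem 2.1** *Given $Z$ and $\nu>0$, one can compute in time $\mathrm{poly}(n,\log\frac1\nu)\,\mathcal T(\varepsilon)$ a direction $u$ and a triple $R$ such that, with probability at least $1-\nu$, $R$ is negligible and*
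$$\langle Z,\phi(u)+R\rangle\ \ge\ \max_{\text{unit }v}Z(v).$$

So the direction $u$ may be suboptimal, but the shortfall is covered by an explicit remainder that has little effect on the gain of any single instance. The proof uses the following lemma, which is established in Section 4.

**Lemma 2.2** *Let $\|Z\|_F\le1$ and $n\le\varepsilon^{-3}$. A randomized procedure running in time $\mathrm{poly}(1/\varepsilon)$ returns a direction $u$ and a symmetric 3-tensor $B$ that, with probability at least $1/\mathcal T(\varepsilon)$, satisfy*
$$\|B\|_F\le96\sqrt\varepsilon,\qquad\|B\|\le96\varepsilon,\qquad Z(u)+\langle A,B\rangle\ge\max_{\text{unit }v}Z(v)-12\varepsilon.\tag{2.2}$$

**Proof of Theorem 2.1** The case $Z=0$ is trivial, so scale to $\|Z\|_F=1$.

We first reduce the dimension. Let $\Pi$ project onto the span of $z$, the eigenvectors of $H$ with eigenvalue above $\varepsilon$ in absolute value, and the eigenvectors of $S$ with eigenvalue above $\varepsilon^2$. Its rank is at most $2\varepsilon^{-2}+1$. A unit vector $v$ in its kernel has $z^\top v=0$, $\|Hv\|\le\varepsilon$ and $\|A(v)\|\le\varepsilon$. Hence $|Z(u)-Z(\Pi u)|\le5\varepsilon$ for every direction $u$.

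Add one kernel vector to the range of $\Pi$, if there is one. For every direction $u$, the resulting subspace contains a direction $u'$ with $\Pi u'=\Pi u$. Restricting $Z$ to this subspace therefore lowers its maximum by at most $10\varepsilon$.

Now repeat the procedure of Lemma 2.2 often enough that some output satisfies (2.2) with probability $1-\nu/2$. Discard all outputs with $\|B\|_F>96\sqrt\varepsilon$.

To test the spectral norm of a remaining $B\neq0$, run the same procedure repeatedly on $(0,0,B/\|B\|_F)$. Let $N(B)\le\|B\|$ be the largest value of $B[u']$ over the returned directions $u'$. If one of these runs satisfies (2.2), Cauchy–Schwarz gives
$$N(B)\ge\|B\|-\|B\|_F(96\sqrt\varepsilon+12\varepsilon)\ge\|B\|-O(\varepsilon).$$
Within the stated time we can make this hold for all $B$ simultaneously with probability $1-\nu/2$.

Discard the outputs with $N(B)>96\varepsilon$. Every survivor has $\|B\|=O(\varepsilon)$, and every output satisfying (2.2) survives. Take the survivor with the largest $Z(u)+\langle A,B\rangle$, and return $u$ and $R=(0,0,B)+22\varepsilon Z$. ∎

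Applying the theorem to $Z=(0,0,A)$ and bounding $\langle Z,R\rangle$ in two ways gives the following.

**Corollary 2.3** *For a symmetric 3-tensor $A$, one can find with high probability, in time $\mathrm{poly}(n)\,\mathcal T(\varepsilon)$, a direction $u$ with $A[u]\ge\|A\|-C\min\{\varepsilon\|A\|_*,\sqrt\varepsilon\|A\|_F\}$.*

## 3. Online algorithm

Suppose first that the gain in trial $t$ is $q_t(u^\top x_t)$. Here $q_t(z)=\sum_{j=0}^3q_{t,j}z^j$ has coefficients of size $O(1)$ and is revealed together with $x_t$. This gain equals $q_{t,0}+\langle X_t,\phi(u)\rangle$, where
$$X_t=(q_{t,1}x_t,\ q_{t,2}x_t^{\otimes2},\ q_{t,3}x_t^{\otimes3}).$$
Every negligible $R$ has $|\langle X_t,R\rangle|=O(\varepsilon)$.

The learner's parameter $W_t$ is stored as a mixture of points $\phi(u)+R$ with $R$ negligible. We start from $W_1=\phi(e_1)$.

> In trial $t=1,\dots,T$:
> 1. Draw a component $\phi(u)+R$ of the mixture $W_t$ and play $u$.
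> 2. Observe $X_t$ and set $\widehat W=W_t+X_t/\sqrt T$.
> 3. Obtain $W_{t+1}$ from $\widehat W$ by the approximate projection below.

### 3.1. The update and projection

Start from $W=W_t$. Apply Theorem 2.1 to $Z=\widehat W-W$ with $\nu=T^{-3}$, and let $V=\phi(u)+R$ be the result. If $\langle Z,V-W\rangle\le1/T$, stop and set $W_{t+1}=W$. Otherwise replace $W$ by $W+(V-W)/(36T)$ and repeat.

**Theorem 3.1** *For the cubic gains above, this learner has regret $O(\varepsilon T+\sqrt T)$ and running time $\mathrm{poly}(n,T)\,\mathcal T(\varepsilon)$.*

**Proof** All points $V$ and $W$ have Frobenius norm at most 3. So each repetition lowers $\|\widehat W-W\|_F^2$ by at least $1/(36T^2)$. This quantity starts at $O(1/T)$, so the whole game makes $O(T^2)$ oracle calls. Failed calls thus contribute $O(1)$ to the regret, and we assume there are none.

Fix a direction $u$. When the loop stops, $\langle\widehat W-W_{t+1},\phi(u)-W_{t+1}\rangle\le1/T$. Therefore
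$$\begin{aligned}\|W_{t+1}-\phi(u)\|_F^2&\le\|\widehat W-\phi(u)\|_F^2+2/T\\&\le\|W_t-\phi(u)\|_F^2-\tfrac2{\sqrt T}\langle X_t,\phi(u)-W_t\rangle+O(1/T).\end{aligned}$$
Summing over trials gives $\sum_t\langle X_t,\phi(u)-W_t\rangle\le O(\sqrt T)$. The expected gain in trial $t$ is at least $q_{t,0}+\langle X_t,W_t\rangle-O(\varepsilon)$, which completes the proof. ∎

### 3.2. Gains of higher order

**Lemma 3.2** *Let $y\sim N(0,I/b)$, let $K=-K$ be measurable, and let $\|h\|\le1$. Then $\Pr(y-h\in K)\ge e^{-b/2}\Pr(y\in K)$.*

**Proof** By a change of variables and the symmetry of $K$, the left side equals $e^{-b\|h\|^2/2}\,\mathbb E[1_K(y)\cosh(b\,h^\top y)]$. ∎

**Theorem 3.3** *Let $g\in C^4[-1,1]$ with $g''''\ge0$. There is a learner with regret $O(\varepsilon T+\varepsilon^{-1/4}\sqrt T)$ and running time $\mathrm{poly}(n,T)\,\mathcal T(\varepsilon)$. In particular, an efficient learner has regret $T(\log\log T)^{O(1)}/\log^2T$. The constants depend only on $g$.*

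**Proof** For $y\in\mathbb R^n$, let $q_t^y$ be the cubic Taylor polynomial of $g$ at the point of $[-1,1]$ nearest to $y^\top x_t$. Since $g''''\ge0$,
$$0\le g(z)-q_t^y(z)\le O\big((z-y^\top x_t)^4\big)\qquad\text{for all }z\in[-1,1].\tag{3.1}$$

Put $b=\varepsilon^{-1/2}$ and draw $N=\lceil2e^{b/2}\ln(1/\varepsilon)\rceil$ independent vectors $y\sim N(0,I/b)$. For each one, run the learner of Theorem 3.1 on the gains $q_t^y$. Combine the $N$ learners by running Hedge on their true gains (Freund and Schapire, 1997). This adds regret $O(\sqrt{T\log N})=O(\varepsilon^{-1/4}\sqrt T)$.

Let $u^*$ be the best direction, and let $K=\{v:\sum_t(v^\top x_t)^4\le6\varepsilon T\}$. Markov's inequality gives $\Pr(y\in K)\ge1/2$. By Lemma 3.2, with probability at least $1-\varepsilon$ one of the sampled vectors has $y-u^*\in K$. By (3.1) and Theorem 3.1, the expected true gain of its learner is at least
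$$\sum_tq_t^y(u^{*\top}x_t)-O(\varepsilon T+\sqrt T)\ \ge\ \sum_tg(u^{*\top}x_t)-O(\varepsilon T+\sqrt T).$$

For the second claim take $\varepsilon=(\log\log T)^{C'}/\log^2T$, with $C'$ so large that $\mathcal T(\varepsilon)\le T$ for large $T$. ∎

### 3.3. The lower bound

In tensor PCA (Richard and Montanari, 2014), one must distinguish an $m\times m\times m$ array $G$ of independent standard normals from $G+\lambda v^{\otimes3}$, where $v$ is uniform on $\{\pm m^{-1/2}\}^m$. For $\sqrt m\ll\lambda\ll m^{3/4}$, known algorithms take time $\exp(\tilde O(m^3/\lambda^4))$ (Wein et al., 2019). This trade-off is conjectured to be optimal, and matching bounds are known for low-degree polynomials (Kunisky et al., 2019). We need only its endpoint.

**Tensor PCA hypothesis.** *For $\lambda=6\sqrt m$ and every $\delta>0$, no randomized algorithm running in time $\exp(m^{1-\delta})$ distinguishes the two cases with error probability tending to zero.*

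**Theorem 3.4** *Let $g\in C^4[-1,1]$ with $g'''(0)\ne0$. Assume either the tensor PCA hypothesis and $\beta>2$, or randomized ETH and $\beta>4$. Then for every efficient learner there are infinitely many $n$ such that its regret in dimension $n$, at horizon $T=\lceil\exp(n^{2/\beta})\rceil$, exceeds $T/\ln^\beta T$.*

The dimension here is polylogarithmic in $T$. So under either assumption the theorem also rules out regret $\mathrm{poly}(n)\,T^{1-\delta}$.

## 4. The localization

We now prove Lemma 2.2. Fix a maximizer $u^*$ of $Z$ on the sphere. Then $\nabla Z(u^*)=2\lambda u^*$ for some $|\lambda|\le3$. The Lagrangian $L(u)=Z(u)-\lambda(\|u\|^2-1)$ agrees with $Z$ on the sphere, and
$$L(u^*+e)=Z(u^*)+e^\top Qe+A[e]\tag{4.1}$$
for a symmetric matrix $Q$ with $\|Q\|=O(1)$. The plan is to enclose $u^*$ in an ellipsoid on which the last two terms are small.

The procedure does not know $u^*$, $\lambda$ or $Q$, and so it makes random *guesses*. We bound from below the probability that each guess is right, given the past, and analyze the run in which all of them are. A bounded scalar can be guessed to accuracy $\varepsilon^2$ with probability $\Omega(\varepsilon^2)$. In this section
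$$\tau=1/\lceil\ln^2(1/\varepsilon)\rceil,\qquad b=\tau^{-9}\varepsilon^{-1/2}.$$

### 4.1. Shrinking an ellipsoid

The *state* is a known pair $(a,E)$ such that $u^*=a+Eh$ for some unknown $h$ with $\|h\|\le1$. Initially $a=0$ and $E=I$. Define
$$Q_E=E^\top QE,\qquad A_E(\cdot,\cdot,\cdot)=A(E\cdot,E\cdot,E\cdot),\qquad s_E=\max_{\|v\|\le1}\|A_E(v)\|_F.$$

**Lemma 4.1** *Given $M$, $y$ and $\rho>0$ with $\|Mh-y\|\le\rho$, one can compute a new state $(a',EF)$ with $\|F\|^2\le1+\tau$ and $\|MF\|\le\rho\sqrt{2/\tau}$.*

**Proof** We have $\|h\|^2+\tau\rho^{-2}\|Mh-y\|^2\le1+\tau$. Let $h_0$ minimize the left side as a function of $h$, and put $P=I+\tau\rho^{-2}M^\top M$. The minimum is nonnegative, so $(h-h_0)^\top P(h-h_0)\le1+\tau$. Take $a'=a+Eh_0$ and $F=\sqrt{1+\tau}\,P^{-1/2}$. ∎

We call this a *cut with $M$*. The procedure makes at most $1/\tau$ cuts, so always $\|E\|\le2$ and $\|a\|\le3$.

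Let $\gamma$ be the least number of the form $2^j\varepsilon$, with $j\ge0$ an integer, that is at least $\max\{\|Q_E\|,\|A_E\|\}$. It has $O(\log\frac1\varepsilon)$ possible values, and we guess it. The state is *final* if
$$\gamma=\varepsilon\qquad\text{or}\qquad\gamma\le\sqrt\varepsilon\,\|A_E\|_F.\tag{4.2}$$

### 4.2. Guessing Hessians and gradients

We cannot afford to guess a vector accurately in the Euclidean norm. When $s_E$ is small, however, we can guess its contractions with $A_E$.

**Lemma 4.2** *Suppose $s_E\le4\gamma/\sqrt{\varepsilon b}$. Let $v,v'$ be fixed unknown vectors of norm at most 1. The matrix $A_E(v)$ and the vector $A_E(v,v')$ can each be guessed to within $\tau^4\gamma$, in spectral and Euclidean norm respectively, with probability at least $e^{-b/2}/2$.*

**Proof** For symmetric $n\times n$ matrices $M_i$ and independent standard normals $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iM_i\Big\|\le\sqrt{2\ln(2n)}\,\Big\|\sum_iM_i^2\Big\|^{1/2}$$
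(Tropp, 2015, Theorem 4.1.1). Draw $y\sim N(0,I/b)$. By (2.1) and $n\le\varepsilon^{-3}$,
$$\mathbb E\|A_E(y)\|\le s_E\sqrt{2\ln(2n)/b}\le4\sqrt{2\ln(2n)}\,\tau^9\gamma\le\tau^8\gamma/4.$$
By Markov's inequality and Lemma 3.2, with probability at least $e^{-b/2}/2$,
$$\|A_E(y-v)\|\le\tau^8\gamma/2.\tag{4.3}$$
So $A_E(y)$ serves as the guess for the matrix.

The vector $z=A_E(v,v')$ has norm at most $\gamma$. It lies in the convex set $K$ of all contractions of $A_E$ with matrices of nuclear norm at most 1. Apply (4.3) with $z/\gamma$ in place of $v$. Let $\hat z$ be the Euclidean projection of $\gamma y$ onto $K$, which is a semidefinite program. The support function of $K$ is $\|A_E(\cdot)\|$, so
$$\|\hat z-z\|^2\le\langle\gamma y-z,\hat z-z\rangle\le2\|A_E(\gamma y-z)\|\le\tau^8\gamma^2.\qquad∎$$

### 4.3. A flat maximum has a small cubic term

The next lemma is where we use that $u^*$ is a global maximizer. Put $w=E^\top u^*$, and let $\hat w=w/\|w\|$ when $w\ne0$.

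**Lemma 4.3** *If $\|Q_E\|\le\tau^3\gamma$ and $\|w\|>\tau\|E\|^2$, then the restriction of $A_E$ to $w^\perp$ has spectral norm at most $9\tau\gamma$.*

**Proof** Let $e$ satisfy $u^{*\top}e\ne0$. The point $u^*+te$ with $t=-2u^{*\top}e/\|e\|^2$ lies on the sphere. By (4.1), $t^2e^\top Qe+t^3A[e]\le0$, that is,
$$2(u^{*\top}e)\,A[e]\ge\|e\|^2\,e^\top Qe.$$
Take $e=E(v\pm\tau\hat w)$ for a unit vector $v\perp w$. Then $u^{*\top}e=\pm\tau\|w\|$, and the right side is at least $-4\tau^3\gamma\|E\|^2$. Hence $\pm A_E[v\pm\tau\hat w]\ge-2\tau\gamma$. Both values $A_E[v\pm\tau\hat w]$ are within $7\tau\gamma$ of $A_E[v]$. So $|A_E[v]|\le9\tau\gamma$, and Banach's identity finishes the proof. ∎

### 4.4. Choosing the cut

**Lemma 4.4** *In a state that is not final, one can with probability $\tau^{O(b)}$ make a cut that at least halves one of*
$$s_E,\qquad\|Q_E\|,\qquad\|E\|,\qquad\|A_E\|.$$
*The halved quantity exceeded $\varepsilon^2$ before the cut.*

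**Proof** Since (4.2) fails,
$$\gamma\ge2\varepsilon,\qquad\max\{\|Q_E\|,\|A_E\|\}>\gamma/2,\qquad\|A_E\|_F^2<\gamma^2/\varepsilon.$$
Guess which of the following cases is the first to apply.

*Case 1: $s_E>4\gamma/\sqrt{\varepsilon b}$.* Form the matrix $S$ of (2.1) for $A_E$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $s_E^2/16$. The rank of $\Pi$ is at most $16\|A_E\|_F^2/s_E^2<b$. A uniform point in the ball of radius 2 in its range is within $\tau$ of $\Pi h$ with probability at least $(\tau/2)^b$.

Cut with $\Pi$, so that $\|\Pi F\|\le\sqrt{2\tau}$. Splitting $Fv$ into $\Pi Fv$ and $(I-\Pi)Fv$ gives
$$s_{EF}\le(1+\tau)\big(\sqrt{2\tau}+\tfrac14\sqrt{1+\tau}\big)s_E\le s_E/2.$$

In the remaining cases Lemma 4.2 is available.

*Case 2: $\|Q_E\|>\tau^3\gamma$.* Expand $L$ around $a$ and use $\nabla L(u^*)=0$. This gives
$$Q_E=\tfrac12E^\top\nabla^2L(a)E+3A_E(h),\qquad Q_Eh=-\tfrac12E^\top\nabla L(a)+\tfrac32A_E(h,h).$$
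The only unknowns on the right sides are $\lambda$, $A_E(h)$ and $A_E(h,h)$. Guessing them yields a matrix $M$ and a vector $y$ within $O(\tau^4\gamma)$ of $Q_E$ and $Q_Eh$. Then $\|Mh-y\|=O(\tau^4\gamma)$, and a cut with $M$ gives
$$\|Q_{EF}\|=O(\tau^{7/2}\gamma)\le\|Q_E\|/2.$$

In the remaining cases $\|A_E\|>\gamma/2\ge\varepsilon$, and hence $\|E\|^3>\varepsilon$.

*Case 3: $\|w\|\le\tau\|E\|^2$.* Since $w=E^\top Eh+E^\top a$, we can cut with $M=E^\top E$, $y=-E^\top a$ and $\rho=\tau\|E\|^2$. Then
$$\|EF\|^2\le\|F\|\,\|MF\|\le2\sqrt\tau\,\|E\|^2\le\|E\|^2/4.$$

*Case 4: otherwise.* By Lemma 4.3, $A_E$ is small on the unknown hyperplane $w^\perp$. We use the tensor itself to find this hyperplane.

For $j=0,\dots,3$, let $\alpha_j$ be the maximum of $|A_E(v_1,v_2,v_3)|$ when $j$ arguments equal $\hat w$ and the others lie in the unit ball of $w^\perp$. Then
$$\alpha_0\le9\tau\gamma,\qquad\gamma/2<\|A_E\|\le\alpha_0+3\alpha_1+3\alpha_2+\alpha_3.$$
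Put $\theta=\tau^{1/4}$ and choose $j$ to maximize $\theta^j\alpha_j$. The maximum is at least $\theta^3\gamma/16>\alpha_0$. So
$$j\ge1,\qquad\alpha_j\ge\theta^3\gamma/16,\qquad\alpha_{j-1}\le\theta\alpha_j.$$

Let $(v_1,v_2,\hat w)$ attain $\alpha_j$. The vector $A_E(v_1,v_2)$ has component $\pm\alpha_j$ along $\hat w$, and its component in $w^\perp$ has norm at most $\alpha_{j-1}$. Guess this vector to within $\tau^4\gamma\le\theta\alpha_j$ and normalize the guess. The result is a unit vector $p$ within $O(\theta)$ of $\pm\hat w$.

Guess $p^\top h$ to within $\tau$ and cut with $p^\top$. Then $\|F^\top\hat w\|=O(\theta)$. For every unit $v$, the vector $Fv$ therefore has norm at most 2 and lies within $O(\theta)$ of $w^\perp$. Hence
$$\|A_{EF}\|\le8\alpha_0+O(\theta\gamma)\le\gamma/4<\|A_E\|/2.$$

In each case the halved quantity exceeded $\varepsilon^2$, and all guesses are right with probability $\tau^{O(b)}$. ∎

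### 4.5. Reading off the direction and the remainder

**Proof of Lemma 2.2** In each round, guess whether the state is final, and apply Lemma 4.4 if it is not.

The four quantities in that lemma start at $O(1)$. A cut increases each by a factor of at most $(1+\tau)^{3/2}$, so the increases over $1/\tau$ cuts multiply to at most $e^{3/2}$. Each quantity is halved only while it exceeds $\varepsilon^2$. A final state is therefore reached after $O(\log\frac1\varepsilon)<1/\tau$ cuts. All guesses are right with probability at least $\tau^{O(b\log(1/\varepsilon))}\ge1/\mathcal T(\varepsilon)$.

The final ellipsoid contains $u^*$. Its nearest and farthest points from the origin solve trust region problems, and the segment joining them contains a direction $u$. As $u-u^*=Ev$ with $\|v\|\le2$, equation (4.1) gives
$$Z(u)\ge Z(u^*)-4\|Q_E\|-8\|A_E\|\ge Z(u^*)-12\gamma.$$

If $\gamma=\varepsilon$, return $B=0$. Otherwise return the symmetric tensor defined by
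$$B[x]=\frac{12\gamma}{\|A_E\|_F^2}\,A_E[E^\top x].$$
Then $\langle A,B\rangle=12\gamma$. By $\|E\|\le2$ and (4.2),
$$\|B\|_F\le\frac{96\gamma}{\|A_E\|_F}\le96\sqrt\varepsilon,\qquad\|B\|\le\frac{96\gamma^2}{\|A_E\|_F^2}\le96\varepsilon.\qquad∎$$

## 5. Conclusion

The moment method of Koolen et al. extends beyond degree two if the parameter may carry a remainder of small spectral norm. For the kernels listed in the introduction, average regret $\varepsilon$ is then reached in time $\mathrm{poly}(n)\exp(\tilde O(\varepsilon^{-1/2}))$. Under the tensor PCA hypothesis the exponent $1/2$ is optimal. The result is asymptotic, and its constants are far from practical.

Three questions remain. We treat one direction, and Lemma 4.3 would need a replacement for sets of $k$ orthogonal directions. The upper bound needs $g''''\ge0$, which excludes $(z+c)^d$ for odd $d\ge5$ and $c<1$. Finally, under randomized ETH alone we only place the best exponent of $\log T$ between 2 and 4.

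## Appendix A. Proof of the lower bound (Theorem 3.4)

We place a tensor in the third moments of an isotropic distribution on directions. Its fourth moments are kept small, so that the higher order terms of $g$ do not interfere.

**Lemma A.1** *Let $g\in C^4[-1,1]$ with $g'''(0)\neq0$. Let $Y$ be an $m\times m\times r$ tensor whose slices $Y_1,\dots,Y_r$ are orthonormal in the Frobenius inner product, and let $n\ge2(2m+r)+m^2\|Y\|^2$. Suppose a learner has regret at most $T/n^2$ in dimension $n$. From one run of it, and $\mathrm{poly}(n,T)$ further time, one obtains a number $N\le\|Y\|$ that satisfies $N\ge\|Y\|-C_g/\sqrt n$ with probability at least $1/2$. Here $C_g$ depends only on $g$.*

**Proof** Draw independent uniform sign vectors $\xi,\xi'\in\{\pm1\}^m$ and $\xi''\in\{\pm1\}^{n-2m-r}$. Define
$$\zeta_l=\xi^\top Y_l\,\xi',\qquad\rho^2=\frac{n-2m-\|\zeta\|^2}{n-2m-r},\qquad x=\frac1{\sqrt n}(\xi,\xi',\zeta,\rho\,\xi'').$$
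Since $\|\zeta\|\le m\|Y\|$, we have $0\le\rho^2\le2$, and $x$ is a direction. Orthonormality gives $\mathbb E\zeta\zeta^\top=I$ and hence $\mathbb E\rho^2=1$.

Split a direction $u$ into four corresponding blocks $u^{(1)},\dots,u^{(4)}$. The law of $x$ is invariant under negating blocks 1 and 3, blocks 2 and 3, or block 4. Therefore
$$\mathbb E\,u^\top x=0,\qquad\mathbb E(u^\top x)^2=\frac1n,\qquad\mathbb E(u^\top x)^3=\frac6{n^{3/2}}Y(u^{(1)},u^{(2)},u^{(3)}).$$
Khintchine's inequality, applied twice for the third block, gives $\mathbb E(u^\top x)^4=O(n^{-2})$. By Taylor's theorem, $f(u)=\mathbb E\,g(u^\top x)$ satisfies
$$f(u)=g(0)+\frac{g''(0)}{2n}+\frac{g'''(0)}{n^{3/2}}Y(u^{(1)},u^{(2)},u^{(3)})+O(n^{-2}).\tag{A.1}$$
Over directions $u$, the trilinear form here has extreme values $\pm3^{-3/2}\|Y\|$.

Feed the learner independent copies of $x$. As $u_t$ is independent of $x_t$, the regret bound implies $\mathbb E\sum_t(\max f-f(u_t))\le T/n^2$. So with probability at least $1/2$, some $t$ has $f(u_t)\ge\max f-2/n^2$. By (A.1), the number
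$$N=3^{3/2}\max_t\big|Y(u_t^{(1)},u_t^{(2)},u_t^{(3)})\big|$$
has the required properties. ∎

Suppose now that an efficient learner violates Theorem 3.4. For all large $n$, its regret at horizon $T=\lceil\exp(n^{2/\beta})\rceil$ is then at most $T/\ln^\beta T\le T/n^2$. Take the largest $N$ over $m$ runs of Lemma A.1. This estimates $\|Y\|$ to within $C_g/\sqrt n$, with probability at least $1-2^{-m}$, in time $\exp(O(n^{2/\beta}))$.

**Tensor PCA.** Let $X$ be the observed tensor. The Sudakov–Fernique inequality gives $\mathbb E\|G\|\le3\sqrt m$. By Gaussian concentration, with probability $1-o(1)$, we have $\|X\|\le4\sqrt m$ without the spike and $(6-o(1))\sqrt m\le\|X\|\le10\sqrt m$ with it.

Consider the $m\times m^2$ matrix whose rows are the slices of $X$. It is a Gaussian matrix plus a perturbation of norm at most $6\sqrt m$. So with probability $1-o(1)$ all its singular values are $m\pm O(\sqrt m)$. Orthonormalize the slices using the inverse square root of their Gram matrix. The resulting tensor $Y$ has $r=m$ and $\|Y\|=(1+o(1))\|X\|/m$.

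Take $n=Km$ for a large constant $K$. Then Lemma A.1 applies and $C_g/\sqrt n\le1/(2\sqrt m)$. Comparing the estimate with $5/\sqrt m$ distinguishes the two cases in time $\exp(O(m^{2/\beta}))$. For $\beta>2$ this contradicts the hypothesis.

**Randomized ETH.** This hypothesis says that 3-SAT has no bounded-error algorithm whose time is subexponential in the number of variables. Combine it with sparsification (Impagliazzo et al., 2001), the quasi-linear PCP theorem (Dinur, 2007), and the standard reduction from 3-SAT to clique. It follows that for some $\eta>0$ and every $\delta>0$, time $\exp(m^{1-\delta})$ does not suffice for the following task: given an $m$-vertex graph and $k\le m$, distinguish clique number $\omega\ge k$ from $\omega\le(1-\eta)k$.

Following Nesterov (2003), give $Y$ one slice $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for each edge $ij$. The slices are orthonormal and symmetric. By the theorem of Motzkin and Straus (1965),
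$$\|Y\|^2=\max_{\|v\|=1}2\sum_{\text{edges }ij}v_i^2v_j^2=1-1/\omega.$$
The two cases thus differ in $\|Y\|$ by at least $\eta/(2m)$. With $n=Km^2$ for a large constant $K$, our estimate separates them in time $\exp(O(m^{4/\beta}))$. For $\beta>4$ this is a contradiction. ∎
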